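# Reproducing mean-square exponential stability of neutral stochastic equations with Markovian switching and an arbitrary bounded Borel delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a numerical scheme can inherit and detect the mean-square exponential stability of a neutral stochastic delay equation with Markovian switching when the delay is only bounded and Borel measurable. The coefficients are globally Lipschitz, the neutral term is a contraction, and stability is uniform in the initial time. No Lyapunov condition is assumed. We construct an explicit Euler–Maruyama scheme that reads the delay at random times and carries a small additional noise. It converges in the path-space Wasserstein distance with any prescribed order below 1/4, uniformly over all delays. The equation is stable if and only if the scheme is stable for all small step sizes with common constants. For linear equations, stability of the scheme at a single step size, below a threshold independent of the delay, implies stability of the equation. In that case the numerical decay rate also converges from below to the true rate, up to a cap set by the neutral term. Counterexamples show what fails without random sampling or without the added noise. A further example disproves a recent stability theorem for the classical scheme.

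**Key words.** neutral stochastic delay differential equations; measurable delay; Markovian switching; randomized Euler–Maruyama scheme; stability equivalence

**Mathematics subject classification.** 60H35, 65C30, 34K50, 34K40

## 1 Introduction

This paper concerns the long-time behavior of numerical solutions of neutral stochastic delay differential equations (NSDDEs) with Markovian switching. Simulation is most useful for such equations when no Lyapunov function is known. It is then necessary to know that a stable equation gives a stable scheme, and that a stable scheme comes from a stable equation.

Many results impose one Lyapunov-type inequality and deduce from it the stability of both the equation and the scheme; see, for instance, [8, 12]. Yang and Tran [15] take this approach for arbitrary time-dependent delays. They ask whether the numerical solutions of a stable equation reproduce its stability, and they aim to recover its decay rate. A result of this kind covers only equations that satisfy the inequality. The rate it recovers is the lower bound supplied by the inequality, which may be far from the true rate.

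A second line of work needs no Lyapunov function. Higham, Mao and Stuart [5] showed that finite-time convergence transfers mean-square stability in both directions. Their argument has been extended to delay equations [11, 1] and to neutral equations [10]. Two obstacles remain. First, these theorems rest on strong convergence, and the Euler–Maruyama (EM) scheme need not converge when the delay is merely measurable. Second, in passing from the scheme to the equation, the step size must be small in terms of the scheme's own stability constants, which themselves depend on the step size.

We treat every bounded Borel delay. We assume globally Lipschitz coefficients and a contractive neutral term, and we take stability to be uniform in the initial time. The results concern the explicit scheme (2.7), with step size $h$.

1. The scheme converges in law with any prescribed order $\gamma<1/4$, uniformly over all delays (Theorem 3.2). Hence the equation is stable if and only if the scheme is stable for all small $h$ with common constants (Theorem 3.4).
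2. For linear equations, a running envelope of the numerical solution dominates the exact solution in mean square for all time (Theorem 4.2). This holds for $h\le h_0$, where $h_0$ depends only on the Lipschitz constants, the delay bound and two parameters of the scheme. Stability at one such step size therefore implies stability of the equation. The numerical decay rate converges from below to the smaller of the true rate and an adjustable cap (Theorem 4.3). The cap can be placed anywhere in the range of rates considered in [15].
3. The classical scheme can fail even under the Lyapunov condition of [15]. Example 5.1 satisfies all the hypotheses of [15, Theorem 4.3] with a smooth delay, yet that scheme is unstable for every small admissible step size. Examples 5.2 and 5.3 show why our scheme samples at random times and why it adds noise.

Several ingredients have precedents. Random evaluation times are a standard tool for time-irregular drifts [6, 7]. They are applied to stochastic equations with constant delay in [13], where the diffusion coefficient is Hölder continuous in time. Here the diffusion is only measurable in time, and we use a Gaussian coupling based on a matrix inequality that appears in [4]. Noise has been added to solvers to represent discretization error [2], and the stability of Lyapunov exponents under small noise is studied in [9]. The small exponential weight in Lemma 4.1 is in the spirit of Datko [3]. The iteration in Theorem 3.4 is that of [5].

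Section 2 introduces the equation and the scheme. Sections 3 and 4 treat Lipschitz and linear equations, respectively. Section 5 contains the counterexamples, and Section 6 discusses the limits of the results.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|V\|_2=(\mathbb E|V|^2)^{1/2}$. For a bounded function $\xi$, $\|\xi\|$ is its supremum norm. The quadratic Wasserstein distance on $\mathbb R^d$ is $W_2$, and $N(0,\Sigma)$ is the centered Gaussian law with covariance $\Sigma$.

## 2 Formulation

Let $w$ be an $m$-dimensional Brownian motion. Let $\alpha$ be an independent right-continuous Markov chain on a finite set $\mathcal M$, with generator $Q$. Let $\delta:\mathbb R_+\to[0,r]$ be Borel, and put $\tau(t)=t-\delta(t)$. We consider the following equation in $\mathbb R^d$:

$$
d\big[X(t)-G(X(\tau(t)),\alpha(t))\big]=f(X(t),X(\tau(t)),\alpha(t))\,dt+g(X(t),X(\tau(t)),\alpha(t))\,dw(t).\tag{2.1}
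$$

An initial condition $(s,\xi,i)$ consists of a time $s\ge0$, a deterministic bounded Borel history $X=\xi$ on $[s-r,s]$, and a mode $\alpha(s)=i$. The following assumption is in force throughout.

**(A)** In every mode, $f$, $g$ and $G$ vanish at the origin. There are $L>0$ and $\kappa\in(0,1)$ such that

$$
|f(x,y,i)-f(\bar x,\bar y,i)|+|g(x,y,i)-g(\bar x,\bar y,i)|\le L(|x-\bar x|+|y-\bar y|),\qquad |G(y,i)-G(\bar y,i)|\le\kappa|y-\bar y|.
$$

We fix two parameters $\mu$ and $\gamma$ with

$$
\mu>0,\qquad \chi:=\kappa e^{\mu r}<1,\qquad 0<\gamma<\tfrac14 .\tag{2.2}
$$

Constants $C$ depend only on $L,\kappa,r,\mu,\gamma$ and on any parameters shown as subscripts. In Section 3 they may also depend on the dimensions. They never depend on $\delta$, $Q$, the step size or the initial condition.

We first express $X$ through the difference $Z(t)=X(t)-G(X(\tau(t)),\alpha(t))$. Let $z$ be a locally bounded Borel path on $[s,\infty)$. Set $\Lambda_jz=\xi$ on $[s-r,s]$ for every $j$. For $u>s$, set

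$$
\Lambda_0z(u)=0,\qquad \Lambda_{j+1}z(u)=z(u)+G(\Lambda_jz(\tau(u)),\alpha(u)).
$$

By the contraction principle, $\Lambda_jz$ converges locally uniformly to a limit $\Lambda z=\Lambda_\infty z$. This limit is the unique locally bounded solution of $x(u)=z(u)+G(x(\tau(u)),\alpha(u))$, $u>s$, with history $\xi$.

Call a process $z$ *$R$-bounded at $t$* if $\|z(v)\|_2\le Re^{\mu(t-v)}$ for all $v\in[s,t]$.

**Lemma 2.1.** *Let $t\ge s$, $v\in[t-r,t]$ and $1\le J\le\infty$.*

*(a) If $z-z'$ is $R$-bounded at $t$, then $\|\Lambda_Jz(v)-\Lambda_Jz'(v)\|_2\le CR$.*

*(b) If $z$ is $R$-bounded at $t$ and $\|\xi\|\le Re^{\mu(t-s)}$, then*

$$
\|\Lambda_Jz(v)\|_2\le CR,\qquad \|\Lambda z(v)-\Lambda_Jz(v)\|_2\le C\chi^JR .
$$

*Proof.* Let $v_j=\tau^j(v)$, and let $k\le\infty$ be the first index with $v_k\le s$. Induction on $J$ gives

$$
|\Lambda_Jz(v)-\Lambda_Jz'(v)|\le\sum_{j<k}\kappa^j|z(v_j)-z'(v_j)|,\qquad
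|\Lambda_Jz(v)|\le\sum_{j<k}\kappa^j|z(v_j)|+\kappa^k\|\xi\| .
$$

The difference $\Lambda z(v)-\Lambda_Jz(v)$ vanishes if $J\ge k$. Otherwise its norm is at most

$$
\kappa^J|\Lambda z(v_J)|\le\sum_{J\le j<k}\kappa^j|z(v_j)|+\kappa^k\|\xi\|.
$$

The times $v_j$ are deterministic and satisfy $t-v_j\le(j+1)r$. If $k<\infty$, then also $t-s\le(k+1)r$. Minkowski's inequality now gives all three bounds with $C=e^{\mu r}/(1-\chi)$. ∎

Define the *envelope* of $z$ by

$$
\rho_z(t)=\max\Big\{e^{-\mu(t-s)}\|\xi\|,\ \sup_{s\le v\le t}e^{-\mu(t-v)}|z(v)|\Big\}.
$$

Applied to a single path, Lemma 2.1 gives

$$
|\Lambda_Jz(v)|\le C\rho_z(t),\qquad|\Lambda z(v)-\Lambda_Jz(v)|\le C\chi^J\rho_z(t),\qquad v\in[t-r,t].\tag{2.3}
$$

Put

$$
F_J(u,z)=f(\Lambda_Jz(u),\Lambda_Jz(\tau(u)),\alpha(u)),\qquad
\Gamma_J(u,z)=g(\Lambda_Jz(u),\Lambda_Jz(\tau(u)),\alpha(u)),
$$

and omit the subscript when $J=\infty$. Equation (2.1) means that $X=\Lambda Z$, where $Z$ is continuous and

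$$
dZ(t)=F(t,Z)\,dt+\Gamma(t,Z)\,dw(t),\qquad Z(s)=\xi(s)-G(\xi(\tau(s)),i).\tag{2.4}
$$

These coefficients are nonanticipative and Lipschitz in the supremum norm. Picard iteration therefore gives a unique solution, and

$$
\mathbb E\sup_{s-r\le t\le s+T}|X(t)|^2\le C_T\|\xi\|^2.\tag{2.5}
$$

By uniqueness and the Markov property, solutions can be restarted. Given the past at time $t$, the continuation solves (2.1) with initial condition $(t,X|_{[t-r,t]},\alpha(t))$.

We now define the scheme. Let $h\in(0,1]$, $s\in h\mathbb N_0$ and $t_n=s+nh$. From here on, $J$ is the least positive integer such that

$$
\chi^J\le h^{1/2}.\tag{2.6}
$$

Let $U_n$ be uniform on $[t_n,t_{n+1})$, and let $b$ be a $d$-dimensional Brownian motion. These are independent of each other and of $(w,\alpha)$. Write $\Delta w_n$ and $\Delta b_n$ for the increments over $[t_n,t_{n+1}]$. Starting from $Z_0=Z(s)$ and $\rho_0=\max\{\|\xi\|,|Z_0|\}$, set

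$$
\begin{aligned}
Z_{n+1}&=Z_n+F_J(U_n,Z^h)\,h+\Gamma_J(U_n,Z^h)\,\Delta w_n+h^\gamma\rho_n\,\Delta b_n,\\
\rho_{n+1}&=\max\{e^{-\mu h}\rho_n,\ |Z_n|,\ |Z_{n+1}|\}.
\end{aligned}\tag{2.7}
$$

Here $Z^h$ equals $Z_n$ on $[t_n,t_{n+1})$. The numerical solution is $Y=\Lambda_JZ^h$. Note that $\rho_n=\rho_{Z^h}(t_n)\ge\rho_{Z^h}(u)$ for $u\in[t_n,t_{n+1})$.

The scheme is explicit. The chain $\alpha$ is simulated exactly from its holding times. Each step evaluates $f$ and $g$ once, and evaluates $\delta$ and $G$ a number of times of order $1+\log(1/h)$.

**Definition 2.2.** Let $K\ge1$ and $\lambda>0$. Equation (2.1) *has the bound $(K,\lambda)$* if

$$
\mathbb E|X(t)|^2\le Ke^{-\lambda(t-s)}\|\xi\|^2\qquad\text{for all }(s,\xi,i)\text{ and }t\ge s.
$$

The scheme has the bound $(K,\lambda)$ if the same holds for $Y$, with $s\in h\mathbb N_0$. Either is *stable* if it has some such bound. The *decay rates* $\lambda_*$ of the equation and $\lambda_h$ of the scheme are the suprema of the admissible $\lambda$. The rate is $0$ if there is no admissible $\lambda$.

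**Remark 2.3.** Allowing Borel histories does not strengthen the definition for (2.1). Fix $R$, and consider the histories with $\|\xi\|\le R$ for which $\mathbb E|X(t)|^2\le Ke^{-\lambda(t-s)}R^2$. By dominated convergence and Gronwall's inequality, this class is closed under pointwise limits. If it contains the continuous histories bounded by $R$, it therefore contains the Borel ones. Random histories are covered by conditioning.

The definition in [15] uses only $s=0$. Uniformity in $s$ is automatic for constant or periodic delays. It also follows from any criterion whose constants do not depend on $\delta$, such as [15, Theorem 3.2].

Without uniformity, stability need not survive numerical error. For $\dot x(t)=-x(\tau(t))$, take $\tau=0$ on $[0,1)$ and $\tau=3k+1$ on $[3k+1,3k+4)$ for $k\ge0$. Every solution started at $0$ vanishes from time $1$ on. However, an error made at time $1$ doubles in size every three time units.

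## 3 Stability equivalence for Lipschitz equations

A method that sees $w$ only through the increments $\Delta w_n$ cannot converge strongly uniformly in $\delta$. To see this, take $dX=X(\tau(t))\,dw$ on $[0,1/2]$, with $r=1$, $h=1/(2N)$, $\xi(0)=1$ and $\xi(-1/2)=-1$. Let $\tau=0$ on half of each step and $\tau=-1/2$ on the other half. Then $X(1/2)$ has variance $1/2$ and is independent of all the $\Delta w_n$. We therefore compare laws.

**Lemma 3.1.** *Let $I$ be a finite union of steps $[t_n,t_{n+1})$, and let $\sigma:I\to\mathbb R^{d\times m}$ be bounded and Borel. Put*

$$
\Sigma=\int_I\sigma\sigma^\top du,\qquad S=h\sum_{t_n\in I}\sigma\sigma^\top(U_n).
$$

*Then $\mathbb E|S^{1/2}-\Sigma^{1/2}|^2\le dh\sup_I|\sigma|^2$.*

*Proof.* If $\Sigma x=0$, then $\sigma^\top x=0$ almost everywhere, so $Sx=0$ almost surely. We may thus restrict to the range of $\Sigma$ and assume that $\Sigma$ is invertible.

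The matrix $D=S^{1/2}-\Sigma^{1/2}$ satisfies $S^{1/2}D+D\Sigma^{1/2}=S-\Sigma$. Let $x$ and $y$ be eigenvectors of $S$ and $\Sigma$, with eigenvalues $a$ and $c$. Then

$$
x^\top Dy=\frac{x^\top(S-\Sigma)y}{\sqrt a+\sqrt c}.
$$

Summing squares over orthonormal eigenbases gives $|D|\le|(S-\Sigma)\Sigma^{-1/2}|$; compare [4]. The summands of $S$ are independent and $\mathbb ES=\Sigma$. Hence

$$
\mathbb E|D|^2\le h^2\sum_n\mathbb E|\sigma\sigma^\top(U_n)\Sigma^{-1/2}|^2
\le h\sup_I|\sigma|^2\int_I|\sigma^\top\Sigma^{-1/2}|^2du\le dh\sup_I|\sigma|^2.\qquad∎
$$

**Theorem 3.2.** *Let $T>0$, and fix any path of $\alpha$.*

*(a) Fix $k\ge0$ and condition on $Z_0,\dots,Z_k$. Let $Z'$ solve (2.4) from time $t_k$ with history $\xi'=\Lambda Z^h|_{[t_k-r,t_k]}$. Then $Z'$ and the continuation of $Z^h$ can be coupled so that*

$$
\mathbb E\sup_{t_k\le t\le t_k+T}|Z'(t)-Z^h(t)|^2\le C_Th^{2\gamma}\rho_k^2.
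$$

*(b) The exact and numerical solutions with the same initial condition can be coupled so that*

$$
\mathbb E\sup_{s\le t\le s+T}|X(t)-Y(t)|^2\le C_Th^{2\gamma}\|\xi\|^2.
$$

*Proof.* Put $R=\rho_k$ and $\|z\|_u=\sup_{[t_k,u]}|z|$. By (2.3), $\|\xi'\|\le CR$. Also $Z'(t_k)=Z_k$. In this proof, $F$ and $\Gamma$ are the functionals associated with $(t_k,\xi')$. They satisfy

$$
\begin{gathered}
|F(u,z)|+|\Gamma(u,z)|\le C(R+\|z\|_u),\\
|F(u,z)-F(u,z')|+|\Gamma(u,z)-\Gamma(u,z')|\le C\|z-z'\|_u.
\end{gathered}\tag{3.1}
$$

By uniqueness, the values of $\Lambda Z^h$ after $t_k$ are the same whether computed from $(s,\xi)$ or from $(t_k,\xi')$. So (2.3) and (2.6) give, for $n\ge k$,

$$
Z_{n+1}=Z_n+(F(U_n,Z^h)+a_n)h+(\Gamma(U_n,Z^h)+a_n')\Delta w_n+h^\gamma\rho_n\Delta b_n.\tag{3.2}
$$

Here $|a_n|+|a_n'|\le Ch^{1/2}\rho_n$ and $\rho_n\le R+\|Z^h\|_{t_n}$. The argument has three steps.

**Step 1: coarse blocks.** Let $H=\lceil h^{-1/2}\rceil h$, so that $h^{1/2}\le H\le2h^{1/2}$. Put $T_j=t_k+jH$ and $I_j=[T_j,T_{j+1})$. Let $M$ be the least integer with $MH>T$.

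Condition on the $U_n$, and apply the Burkholder–Davis–Gundy and Gronwall inequalities. For $z\in\{Z',Z^h\}$, $p\ge2$ and $j<M$, this gives

$$
\mathbb E\|z\|_{T_M}^p\le C_{T,p}R^p,\qquad \mathbb E\sup_{u\in I_j}|z(u)-z(T_j)|^p\le C_{T,p}H^{p/2}R^p.\tag{3.3}
$$

Choose $p$ with $1/2-1/p\ge2\gamma$. Bounding a maximum of $p$th powers by their sum, we obtain

$$
\mathbb E\max_{j<M}\sup_{u\in I_j}|z(u)-z(T_j)|^2\le C_TH^{1-2/p}R^2\le C_Th^{2\gamma}R^2.\tag{3.4}
$$

**Step 2: freezing the state.** Define step processes $\zeta$ and $\tilde\zeta$, constant on each $I_j$ and starting from $Z_k$, by

$$
\begin{aligned}
\zeta_{j+1}&=\zeta_j+\int_{I_j}F(u,\zeta)\,du+\int_{I_j}\Gamma(u,\zeta)\,dw(u),\\
\tilde\zeta_{j+1}&=\tilde\zeta_j+\sum_{t_n\in I_j}\big[F(U_n,\tilde\zeta)h+\Gamma(U_n,\tilde\zeta)\Delta w_n\big].
\end{aligned}
$$

Let $e_j=\mathbb E\max_{l\le j}|Z'(T_l)-\zeta_l|^2$. Doob's inequality, (3.1) and (3.4) give

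$$
e_j\le C_Th^{2\gamma}R^2+C_TH\sum_{l<j}e_l.
$$

The same inequality holds for the pair $(Z^h,\tilde\zeta)$, because the extra terms in (3.2) contribute at most $C_Th^{2\gamma}R^2$. Gronwall's inequality and (3.4) yield

$$
\mathbb E\|Z'-\zeta\|_{T_M}^2+\mathbb E\|Z^h-\tilde\zeta\|_{T_M}^2\le C_Th^{2\gamma}R^2.\tag{3.5}
$$

**Step 3: coupling the frozen chains.** Given a history $z$ up to $T_j$, the next increments of both chains have the same mean

$$
m_j(z)=\int_{I_j}F(u,z)\,du.
$$

The centered increment of $\zeta$ has law $\nu_j(z)=N\big(0,\int_{I_j}\Gamma\Gamma^\top(u,z)\,du\big)$. Let $\tilde\nu_j(z)$ be the law of the centered increment of $\tilde\zeta$.

Given the $U_n$, the latter increment is Gaussian. Its covariance is the matrix $S$ of Lemma 3.1 with $\sigma=\Gamma(\cdot,z)$. Its conditional mean has second moment at most $hH\sup_{I_j}|F(\cdot,z)|^2$. Using one standard Gaussian vector for both laws, Lemma 3.1 gives

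$$
W_2^2(\nu_j(z),\tilde\nu_j(z))\le Ch(R+\|z\|_{T_j})^2.
$$

By Itô's isometry, $W_2^2(\nu_j(z),\nu_j(z'))\le CH\|z-z'\|_{T_j}^2$. Therefore

$$
W_2^2(\nu_j(z),\tilde\nu_j(z'))\le CH\|z-z'\|_{T_j}^2+Ch(R+\|z'\|_{T_j})^2.
$$

Construct the two chains jointly by coupling their centered increments optimally at every step. The optimal couplings can be chosen measurably in $(z,z')$ [14, Corollary 5.22]. Then $\zeta_j-\tilde\zeta_j$ is the sum of $\sum_{l<j}(m_l(\zeta)-m_l(\tilde\zeta))$ and a martingale.

By (3.3) and (3.5), $\mathbb E\|\tilde\zeta\|^2_{T_M}\le C_TR^2$. Doob's inequality shows that $d_j=\mathbb E\|\zeta-\tilde\zeta\|_{T_j}^2$ satisfies

$$
d_j\le C_TMhR^2+C_TH\sum_{l<j}d_l.
$$

Since $Mh\le(T+2)h^{1/2}$, we get $d_M\le C_Th^{1/2}R^2$. Gluing this coupling to the two in (3.5) proves (a).

For (b), take $k=0$ and note that $\rho_0\le2\|\xi\|$. The map $\Lambda$ is $(1-\kappa)^{-1}$-Lipschitz in the supremum norm. The difference between $\Lambda Z^h$ and $Y$ is controlled by (2.3), (2.6) and (3.3). ∎

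**Lemma 3.3.** *Let $K\ge1$ and $0<\lambda<2\mu$. Suppose a solution of (2.1) satisfies $\mathbb E|X(t)|^2\le Ke^{-\lambda(t-s)}\|\xi\|^2$ on $[s,s+T]$. Then*

$$
\mathbb E\rho_Z(s+T)^2\le C_\lambda Ke^{-\lambda T}\|\xi\|^2,
$$

*where $C_\lambda$ does not depend on $T$.*

*Proof.* Up to a factor $C$, the assumed bound also holds for $X(\tau(t))$ and $Z(t)$, and hence for the coefficients in (2.4). By Doob's inequality, the expected supremum of $|Z|^2$ over $[s+j,s+j+1]\cap[s,s+T]$ is at most $CKe^{-\lambda j}\|\xi\|^2$. Thus

$$
\mathbb E\rho_Z(s+T)^2\le\Big(e^{-2\mu T}+CK\sum_{0\le j\le T}e^{-2\mu(T-j-1)}e^{-\lambda j}\Big)\|\xi\|^2.
$$

The claim follows because $\lambda<2\mu$. ∎

**Theorem 3.4.** *Let $K\ge1$ and $0<\lambda'<\lambda<2\mu$. There are $h_1>0$ and $K'\ge1$, independent of $\delta$ and $Q$, such that the following hold for every $h\le h_1$.*

*(a) If the equation has the bound $(K,\lambda)$, then the scheme has the bound $(K',\lambda')$.*

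*(b) If the scheme has the bound $(K,\lambda)$, then the equation has the bound $(K',\lambda')$.*

*In particular, (2.1) is stable if and only if the scheme has a common bound for all sufficiently small $h$. Moreover, $\liminf_{h\to0}\lambda_h\ge\min\{\lambda_*,2\mu\}$.*

*Proof.* Let $T_0\ge1$ be chosen below. Put $N=\lceil T_0/h\rceil$ and $T=Nh\in[T_0,T_0+1]$.

(a) Under the coupling of Theorem 3.2(a),

$$
\rho_{k+N}\le e^{-\mu T}\rho_k+\rho_{Z'}(t_k+T)+\sup_{[t_k,t_k+T]}|Z^h-Z'|.
$$

Given the past at $t_k$, the future of $\alpha$ is the chain started from $\alpha(t_k)$. Square the last inequality, take expectations, and average over this future. Lemma 3.3 applies to $Z'$, and $\|\xi'\|\le C\rho_k$. We obtain

$$
\mathbb E[\rho_{k+N}^2\mid\text{past at }t_k]\le\big(C_\lambda Ke^{-\lambda T}+C_{T_0}h^{2\gamma}\big)\rho_k^2.
$$

Choose first $T_0$ large and then $h_1$ small, so that the bracket is at most $e^{-\lambda'T}$. Iterate, and use (3.3) for the intermediate indices. This gives $\mathbb E\rho_n^2\le C_{T_0}e^{-\lambda'nh}\|\xi\|^2$. By (2.3), $|Y(t)|\le C\rho_n$ on $[t_n,t_{n+1})$, and (a) follows.

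(b) Let $s\in h\mathbb N_0$. Once $T_0$ is fixed and $h_1$ is small enough, Theorem 3.2(b) gives

$$
\mathbb E|X(t)|^2\le\big(2Ke^{-\lambda(t-s)}+C_{T_0}h^{2\gamma}\big)\|\xi\|^2\le3Ke^{-\lambda(t-s)}\|\xi\|^2,\qquad t\in[s,s+T].
$$

By Lemma 3.3 and (2.3),

$$
\mathbb E\sup_{[s+T-r,s+T]}|X|^2\le C_\lambda Ke^{-\lambda T}\|\xi\|^2.
$$

The constant $C_\lambda$ does not depend on $T_0$. We may therefore fix $T_0$ at the outset so that the right side is at most $e^{-\lambda'T}\|\xi\|^2$. Restart the equation at $s+T,s+2T,\dots$, and use (2.5) in between. If $s$ is not a grid point, first run the equation to the next grid point and use (2.5) again. ∎

## 4 Domination and the true decay rate for linear equations

In this section $f(\cdot,\cdot,i)$, $g(\cdot,\cdot,i)$ and $G(\cdot,i)$ are linear for every $i$. Our aim is a converse to Theorem 3.4(a) whose step size does not depend on $K$ or $\lambda$. The added noise excites every direction at every step. Its effect is contained in $\rho_n$, so it limits how strongly the system can amplify any perturbation, including the discretization error.

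Fix an initial condition with $s\in h\mathbb N_0$ and $\|\xi\|>0$, a path of $\alpha$, and a horizon $N\ge1$. Expectations in the following construction and in Lemma 4.1 are conditional on this path. Put $\omega_n=\|\rho_n\|_2>0$. By the definition of the envelope,

$$
\omega_l\le e^{\mu(n-l)h}\omega_n\quad(l\le n),\qquad\|\xi\|\le e^{\mu nh}\omega_n.\tag{4.1}
$$

We identify sequences with step functions on the grid. The *averaged scheme* is

$$
\bar Z_{n+1}=\bar Z_n+\int_{t_n}^{t_{n+1}}F_J(u,\bar Z)\,du+\int_{t_n}^{t_{n+1}}\Gamma_J(u,\bar Z)\,dw(u),\qquad\bar Z_0=Z_0.
$$

The functionals $F_J$ and $\Gamma_J$ are affine in the path. Let $F^\circ$ and $\Gamma^\circ$ be their linear parts, and set

$$
A_nz=\int_{t_n}^{t_{n+1}}F^\circ(u,z)\,du,\qquad B_nz=\int_{t_n}^{t_{n+1}}\Gamma^\circ(u,z)\,dw(u).
$$

Let $\mathcal G_n$ be generated by the increments of $(w,b)$ on $[s,t_n]$. For forcing terms $\varphi_n\in L^2(\mathcal G_{n+1})$, consider

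$$
z_{n+1}=z_n+A_nz+B_nz+\varphi_n,\qquad z_0=0.\tag{4.2}
$$

We measure the solution and the forcing by

$$
[z]=\max_{n\le N}\frac{\|z_n\|_2}{\omega_n},\qquad
\langle\varphi\rangle=\max_{n<N}\frac1{\omega_n}\max\Big\{\frac{\|\mathbb E[\varphi_n|\mathcal G_n]\|_2}{h},\ \frac{\|\varphi_n\|_2}{h^{1/2}}\Big\}.
$$

Let $\mathfrak g$ be the least constant such that $[z]\le\mathfrak g\langle\varphi\rangle$ for every forcing. It is positive, and it is finite because $N$ is finite.

We will use one elementary bound twice. Suppose $\varphi_n=\int_{t_n}^{t_{n+1}}(a\,du+a'dw)$ with adapted integrands. By Itô's isometry,

$$
\|a(u)\|_2+\|a'(u)\|_2\le\epsilon\,\omega_n\ \text{ on }[t_n,t_{n+1})\text{ for all }n<N\quad\Longrightarrow\quad\langle\varphi\rangle\le2\epsilon.\tag{4.3}
$$

**Lemma 4.1.** *We have $[\bar Z]\le1$ and $\mathfrak g\le Ch^{-2\gamma}$, where $C$ does not depend on $N$ or on the path of $\alpha$.*

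*Proof.* For $\theta\in[0,1]$, consider the recursion

$$
z_{k+1}=z_k+A_kz+\sqrt{1+\theta}\,B_kz.\tag{4.4}
$$

For $k\le n$, let $V^\theta_{n,k}(z_0,\dots,z_k)$ be the value of $\mathbb E|z_n|^2$ when (4.4) is continued from the given deterministic values. This is a nonnegative quadratic form. Define $P^\theta_{n,k}$ by $V^\theta_{n,k}(0,\dots,0,x)=x^\top P^\theta_{n,k}x$, and put

$$
S_n(\theta)=h\sum_{k<n}(1+\theta h)^{n-k-1}\,\omega_k^2\operatorname{tr}P^\theta_{n,k+1},\qquad
y(\theta)=\max_{n\le N}\frac{S_n(\theta)^{1/2}}{\omega_n}.
$$

Let $V$ be any quadratic polynomial whose quadratic part in the last variable has matrix $P$. For a centered random vector $\nu$,

$$
\mathbb EV(z_0,\dots,z_k,x+\nu)=V(z_0,\dots,z_k,x)+\mathbb E\,\nu^\top P\nu.\tag{4.5}
$$

We proceed in four steps.

**Step 1: $[\bar Z]\le1$ and $y(0)\le h^{-\gamma}$.** Fix $n\le N$. Let $\bar V_k(z_0,\dots,z_k)$ be the second moment at step $n$ of the averaged scheme continued from these values. It is a quadratic polynomial with quadratic part $V^0_{n,k}$.

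Given $Z_0,\dots,Z_k$, the next increment of (2.7) has the same mean as that of the averaged scheme. Its covariance is

$$
\int_{t_k}^{t_{k+1}}\Gamma_J\Gamma_J^\top(u,Z^h)\,du+h^2\operatorname{Cov}\big(F_J(U_k,Z^h)\mid Z_0,\dots,Z_k\big)+h^{1+2\gamma}\rho_k^2I.
$$

The first term is the covariance for the averaged scheme, and the second is nonnegative definite. Hence (4.5) gives

$$
\mathbb E\bar V_{k+1}(Z_0,\dots,Z_{k+1})\ge\mathbb E\bar V_k(Z_0,\dots,Z_k)+h^{1+2\gamma}\omega_k^2\operatorname{tr}P^0_{n,k+1}.
$$

Summing over $k<n$, we obtain

$$
\mathbb E|\bar Z_n|^2+h^{2\gamma}S_n(0)\le\mathbb E|Z_n|^2\le\omega_n^2 .
$$

This proves both claims.

**Step 2: $\mathfrak g\le2\theta^{-1/2}y(\theta)$ for $0<\theta\le1$.** Let $z$ solve (4.2). Write $\varphi_k=ha_k+\nu_k$, where $ha_k=\mathbb E[\varphi_k|\mathcal G_k]$. Abbreviate $V=V^\theta_{n,k+1}$ and $P=P^\theta_{n,k+1}$. By (4.5) and Young's inequality,

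$$
\begin{aligned}
\mathbb E[V(z_0,\dots,z_{k+1})|\mathcal G_k]\le{}&(1+\theta h)V(z_0,\dots,z_k,z_k+A_kz)+\Big(1+\frac1{\theta h}\Big)h^2a_k^\top Pa_k\\
&+(1+\theta)\mathbb E[(B_kz)^\top PB_kz|\mathcal G_k]+\Big(1+\frac1\theta\Big)\mathbb E[\nu_k^\top P\nu_k|\mathcal G_k].
\end{aligned}
$$

By (4.4) and (4.5), the first and third terms together are at most $(1+\theta h)V^\theta_{n,k}(z_0,\dots,z_k)$. The other two have total expectation at most $4\theta^{-1}h\,\omega_k^2\langle\varphi\rangle^2\operatorname{tr}P$. Iterating from $z_0=0$ gives

$$
\mathbb E|z_n|^2\le4\theta^{-1}S_n(\theta)\langle\varphi\rangle^2.
$$

**Step 3: comparing $y(\theta)$ with $y(0)$.** Fix $\theta_0\in(0,1]$ with $\kappa e^{(\mu+\theta_0)r}<1$. We claim that there is a constant $C_1$ such that

$$
y(\theta)\le y(0)+C_1\theta\,\mathfrak g\,y(\theta),\qquad0<\theta\le\theta_0.\tag{4.6}
$$

Put $\beta=(1+\theta h)^{1/2}$. Let $x$ solve (4.4) from $x_0=0$ with the additional forcing $\beta^{-k-1}\omega_k\Delta b_k$, and set $\zeta_n=\beta^nx_n$. Since $b$ is independent of $w$, identity (4.5) gives $\mathbb E|\zeta_n|^2=S_n(\theta)$. Thus $[\zeta]=y(\theta)$. The case $\theta=0$ shows that the solution of (4.2) with forcing $\omega_n\Delta b_n$ has norm $y(0)$.

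Multiply the recursion for $x_{n+1}$ by $\beta^{n+1}$. We find that $\zeta$ solves (4.2) with forcing $\omega_n\Delta b_n+\varphi_n$, where

$$
\varphi_n=(\beta-1)\zeta_n+A_n\zeta'+B_n\zeta''
$$

and, for this $n$ and $l\le n$,

$$
\zeta'_l=(\beta^{n+1-l}-1)\zeta_l,\qquad\zeta''_l=(\sqrt{1+\theta}\,\beta^{n+1-l}-1)\zeta_l.
$$

Both scalar factors lie between $0$ and $e^{\theta((n-l)h+2)/2}-1$. By convexity in $\theta$, this is at most $C\theta e^{\theta_0(n-l)h}$. So (4.1) gives

$$
\|\zeta_l'\|_2+\|\zeta_l''\|_2\le C\theta\,y(\theta)\,e^{(\mu+\theta_0)(n-l)h}\omega_n .
$$

Apply Lemma 2.1(a) with $\mu+\theta_0$ in place of $\mu$. For $u\in[t_n,t_{n+1})$, it yields

$$
\|F^\circ(u,\zeta')\|_2+\|\Gamma^\circ(u,\zeta'')\|_2\le C\theta\, y(\theta)\,\omega_n.
$$

Since $\beta-1\le\theta h$, (4.3) gives $\langle\varphi\rangle\le C_1\theta y(\theta)$. Linearity of (4.2) now proves (4.6).

**Step 4: choice of $\theta$.** Take $\theta=\min\{\theta_0,(2C_1\mathfrak g)^{-1}\}$. Steps 1 and 3 give $y(\theta)\le2h^{-\gamma}$. Step 2 then gives $\mathfrak g\le4\theta^{-1/2}h^{-\gamma}$.

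If $\theta=\theta_0$, the desired bound follows at once. Otherwise $\mathfrak g^2\le32C_1\mathfrak g\,h^{-2\gamma}$, so $\mathfrak g\le32C_1h^{-2\gamma}$. ∎

**Theorem 4.2.** *There are $h_0>0$ and $C$, depending only on $L,\kappa,r,\mu,\gamma$, with the following property. For every linear equation (2.1) satisfying (A), every Borel delay with values in $[0,r]$, every $h\le h_0$ and every initial condition with $s\in h\mathbb N_0$,*

$$
\mathbb E|X(t)|^2\le C\,\mathbb E\rho_n^2\qquad\text{for all }n\ge0\text{ and }t\in[t_n,t_{n+1}).\tag{4.7}
$$

*Moreover,*

$$
\mathbb E\rho_n^2\le Ch^{-1-2\gamma}\,\mathbb E|Y(t_{n+1})|^2.\tag{4.8}
$$

*Proof.* We may assume $\|\xi\|>0$. Condition on $\alpha$ and fix $N$ as above. Let $M\ge1$ be the least number such that $\|Z(t)\|_2\le M\omega_n$ whenever $t\in[t_n,t_{n+1})$ and $t\le t_N$. It is finite by (2.5).

Let $u\in[t_n,t_{n+1})$ with $n<N$. By (4.1) and Lemma 2.1(b),

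$$
\|X(u)\|_2+\|X(\tau(u))\|_2\le CM\omega_n.\tag{4.9}
$$

It follows from (2.4) that

$$
\|Z(u)-Z(t_n)\|_2\le CMh^{1/2}\omega_n.\tag{4.10}
$$

Let $\hat Z$ be the step function with values $Z(t_n)$. By (4.10) and (4.1), the process $Z-\hat Z$ is $CMh^{1/2}\omega_n$-bounded at $u$. Both parts of Lemma 2.1, together with (2.6), give

$$
\|F(u,Z)-F_J(u,\hat Z)\|_2+\|\Gamma(u,Z)-\Gamma_J(u,\hat Z)\|_2\le CMh^{1/2}\omega_n.
$$

The sequence $\hat Z-\bar Z$ solves (4.2), with forcing given by the integrals of these two differences. By (4.3), this forcing has norm at most $CMh^{1/2}$. Lemma 4.1 therefore gives

$$
[\hat Z]\le1+CMh^{1/2-2\gamma}.
$$

Combining this with (4.10), we get

$$
M\le1+C_2h^{1/2-2\gamma}M.
$$

Since $\gamma<1/4$, we can choose $h_0\le1$ with $C_2h_0^{1/2-2\gamma}\le1/2$. Then $M\le2$ for every $N$. Squaring (4.9) and averaging over $\alpha$ proves (4.7).

For (4.8), condition on $\alpha$, $Z_0,\dots,Z_n$, $U_n$ and $\Delta w_n$. Then $Y(t_{n+1})$ equals a constant plus $h^\gamma\rho_nW\Delta b_n$ for a fixed matrix $W$.

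If $\delta(t_{n+1})>0$, then $W=I$. Otherwise $W=I+D+\dots+D^{J-1}$, where $D$ is the matrix of $G(\cdot,\alpha(t_{n+1}))$, so that $(I-D)W=I-D^J$. In both cases $|Wx|\ge\frac{1-\kappa}2|x|$. The conditional second moment of $Y(t_{n+1})$ is therefore at least $\frac{(1-\kappa)^2}4h^{1+2\gamma}\rho_n^2$. ∎

**Theorem 4.3.** *Let (2.1) be linear and satisfy (A), with an arbitrary Borel delay $\delta:\mathbb R_+\to[0,r]$. Let $h_0$ be as in Theorem 4.2. The following are equivalent.*

*(i) The equation is stable.*

*(ii) The scheme (2.7) is stable for some $h\le h_0$.*

*(iii) The scheme (2.7) is stable for all sufficiently small $h$.*

*Furthermore,*

$$
\lambda_h\le\min\{\lambda_*,2\mu\}\quad\text{for all }h\le h_0,\qquad\lim_{h\to0}\lambda_h=\min\{\lambda_*,2\mu\}.
$$

*Proof.* Suppose the scheme has the bound $(K,\lambda)$ for some $h\le h_0$. For $s\in h\mathbb N_0$, Theorem 4.2 gives

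$$
\mathbb E|X(t)|^2\le CKh^{-1-2\gamma}e^{-\lambda(t-s)}\|\xi\|^2.
$$

For other $s$, restart at the next grid point and use (2.5). Hence $\lambda\le\lambda_*$. Since $\rho_n\ge e^{-\mu nh}\|\xi\|$, inequality (4.8) also gives $\lambda\le2\mu$.

This proves the upper bound on $\lambda_h$ and the implication (ii)⇒(i). Theorem 3.4 gives the matching lower limit and (i)⇒(iii). The implication (iii)⇒(ii) is immediate. ∎

**Remark 4.4.** By (2.2), the cap $2\mu$ can be any number in $(0,-\frac2r\ln\kappa)$. This is the range of rates considered in [15]. If $G=0$, then $\kappa$ may be taken arbitrarily small, so the cap can be any positive number.

Theorem 4.2 also applies to each initial condition separately. For $h\le h_0$,

$$
\limsup_{t\to\infty}\frac1t\ln\mathbb E|X(t)|^2\le\limsup_{n\to\infty}\frac1{nh}\ln\mathbb E|Y(t_n)|^2 .
$$

The passage from the scheme to the equation thus needs no uniformity in the initial time.

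## 5 Counterexamples

All three examples are linear and have a single mode.

**Example 5.1 (the classical scheme).** For $h=r/N$ and $R_n=\lfloor\delta(nh)/h\rfloor$, the scheme of [15] is

$$
Y_{n+1}=Y_n+G(Y_{n-R_n})-G(Y_{n-1-R_{n-1}})+f(Y_n,Y_{n-R_n})h+g(Y_n,Y_{n-R_n})\Delta w_n.\tag{5.1}
$$

Take $d=2$, $m=1$ and $r=1$. With $\eta=x_2-y_1/2$, let

$$
G(y)=(0,\ y_1/2)^\top,\qquad f(x,y)=(-x_1,\ -33\eta)^\top,\qquad g(x,y)=(8\eta,\ 0)^\top .
$$

Then

$$
2(x-G(y))^\top f(x,y)+|g(x,y)|^2=-2|x-G(y)|^2.
$$

So $\mathbb E|Z(t)|^2=e^{-2(t-s)}|Z(s)|^2$, and by Lemma 2.1 the equation is stable for every delay. The hypotheses of [15, Theorem 4.3] hold with $\kappa=1/2$, $c_0=2$ and $c_1=c_2=1/10$.

*There is a $C^\infty$ delay $\delta:\mathbb R_+\to[0,1]$ such that, for $\xi\equiv(1,0)^\top$ and every $N\ge17$, the scheme (5.1) satisfies $\limsup_n\mathbb E|Y_n|^2=\infty$.*

To prove this, fix $N\ge17$. Write $Y_n=(x_n,x_n')^\top$, and put $v_n=x_{n-R_n}$, $\eta_n=x'_n-v_n/2$ and $a_n=\mathbb E\eta_n^2$. From (5.1),

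$$
x_{n+1}=(1-h)x_n+8\eta_n\Delta w_n,\qquad
D_n:=2v_n-v_{n-1}-v_{n+1}=2\big(\eta_{n+1}-(1-33h)\eta_n\big).
$$

Since $|1-33h|\le1$, we have $\mathbb ED_n^2\le8(a_n+a_{n+1})$.

Suppose first that $\delta(t)=\sin^2(\pi Nt/2)$ for all large $t$. For large $n$, $R_n$ is then $0$ when $n$ is even and $N$ when $n$ is odd. For large even $n$, therefore,

$$
D_n=2x_n-x_{n-1-N}-x_{n+1-N}.
$$

Take the conditional variance given the past at step $n+1-N$, and use $(1-h)^{N-1}\ge e^{-1}$. This gives

$$
\mathbb ED_n^2\ge256\,e^{-2}h\sum_{j=n+1-N}^{n-1}a_j.
$$

Put $\bar a_l=a_{2l}+a_{2l+1}$ and $M=\lfloor(N-1)/2\rfloor$. Since $32e^{-2}>4$ and $4hM>3/2$, for large $l$ we obtain

$$
\bar a_l\ge4h\sum_{j=1}^M\bar a_{l-j}\ge\tfrac32\min_{1\le j\le M}\bar a_{l-j}.
$$

Also $\mathbb Ex_n=(1-h)^n$, so $\mathbb ED_n<0$ for large even $n$. Hence $\bar a_l>0$ for large $l$. It follows that $\bar a_l\to\infty$, and so $\mathbb E|Y_n|^2$ is unbounded. This holds whatever the delay was on an initial interval.

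Now list the integers $N\ge17$ in a sequence $(N_j)$ in which each occurs infinitely often. At stage $j$, pass smoothly from the current delay to $\sin^2(\pi N_jt/2)$ by a convex combination over a unit interval. Keep the new delay until the scheme with step $1/N_j$ reaches $\mathbb E|Y_n|^2>j$. Later stages do not alter this value. The resulting delay has the stated property.

Thus [15, Theorem 4.3] is false as stated. Its proof applies the Lyapunov inequality with $Y_{k-1-R_{k-1}}$ in $G$ but $Y_{k-R_k}$ in $f$ and $g$. For a rapidly varying delay, these values need not be close. The example does not affect the criterion for exact solutions in [15].

**Example 5.2 (prescribed sampling times).** Let $\mathcal D_1,\mathcal D_2,\dots$ be locally finite subsets of $\mathbb R_+$. Suppose that a method, at its $N$th step size and started at $s$, reads the delay only on $\mathcal D_N\cap[s,\infty)$. Consider

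$$
\dot x(t)=-2x(t-\delta(t)),\qquad r=1.
$$

For $\delta\equiv1$ this equation is unstable, since $2>\pi/2$.

The set $\mathcal D=\bigcup_N(\mathcal D_N\cap[N,\infty))$ is locally finite. Choose a smooth delay that equals $1$ on $\mathcal D$ and vanishes outside a set $B$ of measure at most $1$. For this delay, $u(t)=e^{2(t-s)}x(t)$ satisfies

$$
|\dot u(t)|\le2(1+e^2)\mathbf 1_B(t)\sup_{[s-1,t]}|u|.
$$

Gronwall's inequality gives $|x(t)|\le e^{2(1+e^2)}e^{-2(t-s)}\|\xi\|$, so this equation is stable.

For every $N$ and every start $s\ge N$, the method produces the same output for the stable equation as for the unstable one.

**Example 5.3 (omitting the added noise).** Consider $\dot x(t)=-x(\tau(t))$ with $r=3$. We build $\tau$ from two kinds of blocks, each beginning at an integer $a$.

- On a *doubling block* $[a,a+3)$, put $\tau=a$. Then $x(a+3)=-2x(a)$.
- On an *$N$-block* $[a,a+1)$ with $N\ge2$, put $\tau=a$ on $[a,a+1/N)$ and $\tau=a+1/(2N)$ afterwards. Then $x(a+1)=\frac{1-1/N}{2N}x(a)$, and this factor is at least $2^{-N-1}$.

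Let $v(k)$ be the exponent of $2$ in $k$. For $k=1,2,\dots$, concatenate one $(2+v(k))$-block and five doubling blocks. Each such group has length $16$. Since $\sum_{l\le k}v(l)\le k$,

$$
|x(16k)|\ge2^{\sum_{l\le k}(2-v(l))}|x(0)|\ge2^k|x(0)|.
$$

The equation is therefore unstable.

Now apply (2.7) with $h=1/N$, omitting the term $h^\gamma\rho_n\Delta b_n$. On an $N$-block the scheme reads only the value $Z^h(a)$, so $Z^h(a+1)=0$. It then remains zero, because each block reads only its own values.

For fixed $N$, the $N$-blocks recur every $2^{N-1}$ groups. The numerical solution thus vanishes within a bounded time of any start. Without the added noise, the scheme has infinite decay rate for every $h=1/N$, $N\ge2$, although the equation is unstable. The implication (ii)⇒(i) of Theorem 4.3 fails for that scheme.

## 6 Concluding remarks

For globally Lipschitz NSDDEs with Markovian switching and a contractive neutral term, uniform mean-square exponential stability can be reproduced numerically for every bounded Borel delay. For linear equations, the same scheme also certifies stability from a single step size and recovers the true decay rate up to the cap $2\mu$.

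The results have several limits. The locally Lipschitz coefficients allowed in [15] are not covered. For nonlinear equations, the converse in Theorem 3.4 still requires control of the scheme's stability constants. We have not optimized the order $\gamma<1/4$ or the threshold $h_0$, and we give no speed for the convergence of $\lambda_h$. Finally, the theorems concern the exact second moments of the scheme; estimating them from finitely many sample paths is a separate problem.

## References

[1] Z. Bao, J. Tang, Y. Shen, W. Liu, Equivalence of pth moment stability between stochastic differential delay equations and their numerical methods, arXiv:1907.13099.

[2] P.R. Conrad, M. Girolami, S. Särkkä, A. Stuart, K. Zygalakis, Statistical analysis of differential equations: introducing probability measures on numerical solutions, *Stat. Comput.* 27 (2017) 1065–1082.

[3] R. Datko, Uniform asymptotic stability of evolutionary processes in a Banach space, *SIAM J. Math. Anal.* 3 (1972) 428–445.

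[4] R. Eldan, D. Mikulincer, A. Zhai, The CLT in high dimensions: quantitative bounds via martingale embedding, *Ann. Probab.* 48 (2020) 2494–2524.

[5] D.J. Higham, X. Mao, A.M. Stuart, Exponential mean-square stability of numerical solutions to stochastic differential equations, *LMS J. Comput. Math.* 6 (2003) 297–313.

[6] A. Jentzen, A. Neuenkirch, A random Euler scheme for Carathéodory differential equations, *J. Comput. Appl. Math.* 224 (2009) 346–359.

[7] R. Kruse, Y. Wu, Error analysis of randomized Runge–Kutta methods for differential equations with time-irregular coefficients, arXiv:1701.03444.

[8] G. Lan, C. Yuan, Exponential stability of the exact solutions and θ-EM approximations to neutral SDDEs with Markov switching, *J. Comput. Appl. Math.* 285 (2015) 230–242.

[9] F. Ledrappier, L.-S. Young, Stability of Lyapunov exponents, *Ergodic Theory Dynam. Systems* 11 (1991) 469–484.

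[10] L. Liu, M. Li, F. Deng, Stability equivalence between the neutral delayed stochastic differential equations and the Euler–Maruyama numerical scheme, *Appl. Numer. Math.* 127 (2018) 370–386.

[11] X. Mao, Exponential stability of equidistant Euler–Maruyama approximations of stochastic differential delay equations, *J. Comput. Appl. Math.* 200 (2007) 297–316.

[12] P.H.A. Ngoc, K. Tran, On stability of numerical solutions of neutral stochastic delay differential equations with time-dependent delay, *Math. Meth. Appl. Sci.* 46 (2023) 11246–11261.

[13] P. Przybyłowicz, Y. Wu, X. Xie, On approximation of solutions of stochastic delay differential equations via randomized Euler scheme, arXiv:2306.08926.

[14] C. Villani, *Optimal Transport: Old and New*, Springer, Berlin, 2009.

[15] J. Yang, K.Q. Tran, Mean-square exponential stability of exact and numerical solutions for neutral stochastic delay differential equations with Markovian switching, arXiv:2511.21620.
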